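# Cycle Times of Switched Max-Plus Linear-Dual Inequalities under Periodic Schedules: A Short Proof by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched max-plus linear-dual inequalities (SLDIs) describe $n$ recurring events whose time windows depend on a mode of operation. Consider a fixed schedule that repeats a finite word $v$ of modes, and trajectories that do not decrease from one repetition to the next. Zorzenon, Komenda and Raisch showed that bounded consistency is then equivalent to the existence of a periodic trajectory, and that all cycle times can be found in $\mathcal O(|v|n^3+n^4)$ operations. We give a short, self-contained proof of both results. It consists in eliminating intermediate variables and cutting a circuit into pieces that each span one period. The same argument lowers the bound to $\mathcal O((|v|+\log n)n^3)$.

## 1. Introduction

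In a P-time event graph (P-TEG), each token must leave its place within a prescribed time window. Constraints of this kind are typical of plants where a part is spoiled by a treatment that is too short or too long. To describe plants that handle several products, Zorzenon, Komenda and Raisch [1] introduced switched max-plus linear-dual inequalities (SLDIs), in which the windows vary with a mode.

Their main result concerns an SLDI with $n$ events under a schedule that repeats a word $v$ forever. The SLDI is boundedly consistent exactly when it has a periodic trajectory, and its cycle times can be computed in time $\mathcal O(|v|n^3+n^4)$ and space $\mathcal O(|v|n^2)$ [1, Proposition 7 and Algorithm 2]. The earlier method of Kats, Lei and Levner [2] takes time $\mathcal O(|v|^4n^4)$.

The known proof has three separate parts.

1. A parametric graph with $|v|n$ nodes is reduced to one with $n$ nodes. This is done in [1] with regular languages and tensor products, and in the extended version [3] by algebraic arguments. A related computation with Kleene stars of block matrices, for finite schedules, is in [4].
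2. The reduced problem is passed to the $\mathcal O(n^4)$ algorithm of [5], whose correctness is proved there with languages of balanced strings. Both [1] and [3] rely on it.
3. The statement on bounded consistency is deduced from a theorem on P-TEGs [6, 7].

In this paper, we prove the whole result without using any of these three. One period of the schedule is regarded as a relation between its first and last state. Such relations can be composed by eliminating the middle variable, and this gives the reduction. We then look at finite trajectories of $2n+1$ periods and record the tightest bounds that hold across the central period. The extreme cycle times are circuit means of these bounds, and the statement on bounded consistency follows from one chain of inequalities. The resulting algorithm takes time $\mathcal O((|v|+\log n)n^3)$. The proof is complete at the end of Section 3. Section 4 shows that elimination also justifies the particular recursion used in [1].

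The tools are not new. Section 2.2 reproves classical facts on difference constraints [8]. Composition and powers of the relations they define, including repeated squaring, are standard in program verification [9, 10]. Unrolled constraint graphs are studied in [11] and applied to P-TEGs in [12]. The closest precursor of our Proposition 5 is [5], which also expresses the two endpoints as circuit means, with matrices built by a recursion over balanced strings. Our contribution is to define the matrices through finite trajectories instead. One inclusion then becomes immediate, and the other needs no description of the possible shapes of a path.

### Notation

We write $\mathbb N_0=\{0,1,\dots\}$, $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$, $\mathbb R_{\min}=\mathbb R\cup\{\infty\}$ and $A^\sharp=-A^\intercal$. The entrywise order is $\preceq$, and $\times$ between numbers is the conventional product. Time complexity counts arithmetic operations and comparisons, and space complexity counts stored numbers.

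## 2. Preliminaries

### 2.1 The max-plus algebra and precedence graphs

For matrices over $\mathbb R_{\max}$ and $\lambda\in\mathbb R$, let

$$(A\oplus B)_{ij}=\max(A_{ij},B_{ij}),\qquad (AB)_{ij}=\max_k(A_{ik}+B_{kj}),\qquad (\lambda A)_{ij}=\lambda+A_{ij},$$

and let $\lambda^{-1}$ stand for $-\lambda$. The zero matrix $\mathcal E$ has all entries equal to $-\infty$, and $E_\otimes$ is the identity matrix. The Kleene star is $A^*=E_\otimes\oplus A\oplus A^2\oplus\cdots$. By iteration, $Az\preceq z$ is equivalent to $A^*z=z$. The dual product is $(B\boxtimes z)_i=\min_j(B_{ij}+z_j)$.

The *precedence graph* $\mathcal G(A)$ of $A\in\mathbb R_{\max}^{m\times m}$ has an arc of weight $A_{ij}$ from $j$ to $i$ whenever $A_{ij}\neq-\infty$. Paths and circuits may repeat nodes. We denote by $\Gamma$ the set of precedence graphs with no circuit of positive weight. The maximum circuit mean $\operatorname{mcm}(A)$ is the largest ratio of weight to length of a circuit, or $-\infty$ if there is no circuit.

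We use only the following textbook facts.

- Every circuit decomposes into elementary circuits, which have at most $m$ arcs. These therefore suffice both to test $\mathcal G(A)\in\Gamma$ and to attain $\operatorname{mcm}(A)$. If $\mathcal G(A)\in\Gamma$, no entry of $A^*$ is $+\infty$ [13].
- The Floyd–Warshall algorithm decides whether $\mathcal G(A)\in\Gamma$ and, if so, computes $A^*$ [14]. Karp's algorithm computes $\operatorname{mcm}(A)$ [15]. Both take time $\mathcal O(m^3)$ and space $\mathcal O(m^2)$.

### 2.2 Zones and elimination of variables

A *zone* is a set of the form $Z(A)=\{z\in\mathbb R^m\mid Az\preceq z\}$, and it is stored as the matrix $A\in\mathbb R_{\max}^{m\times m}$. Zones are invariant under adding the same real number to all coordinates. The empty set is a zone, given by any matrix with a positive diagonal entry.

**Lemma 1 (Elimination).** *Let $A\in\mathbb R_{\max}^{m\times m}$, $b\in\mathbb R_{\max}^m$, $D\in\mathbb R_{\max}^{p\times m}$ and $c\in\mathbb R^p$. The system*

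$$Az\oplus b\preceq z,\qquad Dz\preceq c$$

*has a solution $z\in\mathbb R^m$ if and only if $\mathcal G(A)\in\Gamma$ and $DA^*b\preceq c$.*

*Proof.* Let $z$ be a solution. Adding the inequalities $A_{ij}\le z_i-z_j$ around a circuit shows that its weight is non-positive. Moreover, $DA^*b\preceq DA^*z=Dz\preceq c$.

Conversely, for any $u\in\mathbb R^m$, the vector $z=A^*(b\oplus u)$ is real and satisfies $Az\oplus b\preceq z$. If the entries of $u$ are sufficiently negative, then also $Dz=DA^*b\oplus DA^*u\preceq c$. ∎

**Corollary 2.** *$Z(A)\neq\emptyset$ if and only if $\mathcal G(A)\in\Gamma$. In this case, $\inf\{z_i-z_j\mid z\in Z(A)\}=(A^*)_{ij}$.*

*Proof.* For the first claim, take $b$ and $D$ with all entries $-\infty$. For the second, let $\delta\in\mathbb R$. Some $z\in Z(A)$ has $z_i-z_j\le\delta$ if and only if some $z\in Z(A)$ has $0\le z_j$ and $z_i\le\delta$. By Lemma 1, this means $(A^*)_{ij}\le\delta$. ∎

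A zone in $\mathbb R^{2n}$ is a binary relation on $\mathbb R^n$, and we split its matrix into four $n\times n$ blocks. The *composition* of two relations is

$$RR'=\{(x,x')\mid (x,z)\in R\text{ and }(z,x')\in R'\text{ for some }z\in\mathbb R^n\}.$$

**Corollary 3.** *The composition of two zones in $\mathbb R^{2n}$ is a zone. It can be computed in time $\mathcal O(n^3)$ and space $\mathcal O(n^2)$.*

*Proof.* Let the zones be $Z(M)$ and $Z(N)$, and put $S=M_{22}\oplus N_{11}$. The inequalities that contain $z$ are

$$Sz\oplus(M_{21}x\oplus N_{12}x')\preceq z,\qquad M_{12}z\preceq x,\qquad N_{21}z\preceq x'.$$

The others are $M_{11}x\preceq x$ and $N_{22}x'\preceq x'$. By Lemma 1, the composition is empty if $\mathcal G(S)\notin\Gamma$. Otherwise it is the zone of

$$\begin{bmatrix}M_{11}&\mathcal E\\ \mathcal E&N_{22}\end{bmatrix}\oplus\begin{bmatrix}M_{12}\\ N_{21}\end{bmatrix}S^*\begin{bmatrix}M_{21}&N_{12}\end{bmatrix}.\qquad∎$$

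## 3. Switched max-plus linear-dual inequalities

### 3.1 General description

An SLDI assigns matrices $A^0_{\mathsf z},A^1_{\mathsf z}\in\mathbb R_{\max}^{n\times n}$ and $B^0_{\mathsf z},B^1_{\mathsf z}\in\mathbb R_{\min}^{n\times n}$ to each mode $\mathsf z$ of a finite alphabet. Fix a word $v=v_1\cdots v_V$ of length $V=|v|\geq1$, and let $w=v^\omega=vvv\cdots$ be the schedule. A trajectory $y:\mathbb N_0\to\mathbb R^n$ is *consistent* if, for all $t\in\mathbb N_0$,

$$\begin{aligned}A^0_{w_{t+1}}y(t)&\preceq y(t)\preceq B^0_{w_{t+1}}\boxtimes y(t),\\ A^1_{w_{t+1}}y(t)&\preceq y(t+1)\preceq B^1_{w_{t+1}}\boxtimes y(t),\end{aligned}\tag{1}$$

and if it satisfies the non-decreasingness condition of [1, Section 4.2], namely $y(t)\preceq y(t+V)$.

The SLDI is *boundedly consistent* under $w$ if there are a consistent trajectory and a real $\Delta$ such that $y_i(t)-y_j(t)\le\Delta$ for all $i,j,t$. A trajectory is *$v$-periodic* with period $\lambda\ge0$ if $y(t+V)=\lambda y(t)$ for all $t$. The periods of consistent $v$-periodic trajectories are the *cycle times*, and their set is denoted by $\Lambda$.

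**Theorem 4.** *The following hold for every SLDI with $n$ events and every schedule $v^\omega$ with $V=|v|\ge1$.*

1. *In time $\mathcal O(Vn^3)$, one can compute $P,I,C\in\mathbb R_{\max}^{n\times n}$ such that*
$$\Lambda=\{\lambda\ge0\mid\mathcal G(\lambda P\oplus\lambda^{-1}I\oplus C)\in\Gamma\}.$$
2. *The SLDI is boundedly consistent under $v^\omega$ if and only if $\Lambda\neq\emptyset$.*
3. *The set $\Lambda$ is a closed interval, possibly empty or unbounded. It can be computed in time $\mathcal O((V+\log n)n^3)$, with space $\mathcal O(n^2)$ in addition to the input.*

### 3.2 Analysis of fixed periodic schedules

*Proof of Theorem 4(1).* For $r=1,\dots,V$, let

$$P_r=B^{1\sharp}_{v_r},\qquad I_r=A^1_{v_r},\qquad C_r=A^0_{v_r}\oplus B^{0\sharp}_{v_r},\qquad R_r=Z\left(\begin{bmatrix}C_r&P_r\\ I_r&\mathcal E\end{bmatrix}\right).$$

Both $z'\preceq B\boxtimes z$ and $B^\sharp z'\preceq z$ say that $z'_i-z_j\le B_{ij}$ for all $i,j$. Hence, for $t\equiv r-1\pmod V$, system (1) says that $(y(t),y(t+1))\in R_r$. By Corollary 3, in time $\mathcal O(Vn^3)$ we obtain a matrix $M$ with

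$$R:=R_1R_2\cdots R_V=Z(M).$$

A number $\lambda\ge0$ is a cycle time if and only if

$$(x,\lambda x)\in R\quad\text{for some }x\in\mathbb R^n.\tag{2}$$

Indeed, a consistent $v$-periodic trajectory gives (2) with $x=y(0)$. Conversely, (2) provides $y(0)=x,y(1),\dots,y(V)=\lambda x$ satisfying (1) for $t<V$. The rule $y(t+V)=\lambda y(t)$ extends these vectors to a consistent trajectory.

Put $P=M_{12}$, $I=M_{21}$ and $C=M_{11}\oplus M_{22}$. Then $(x,\lambda x)\in R$ reads $(\lambda P\oplus\lambda^{-1}I\oplus C)x\preceq x$. By Corollary 2, for every real $\lambda$, condition (2) is equivalent to $\mathcal G(\lambda P\oplus\lambda^{-1}I\oplus C)\in\Gamma$. ∎

We now solve (2) for $\lambda$. A *run* is a sequence $x(-n),\dots,x(n+1)$ of real vectors in which every pair $(x(k),x(k+1))$ belongs to $R$. If runs exist, define $F,H\in\mathbb R_{\max}^{n\times n}$ by

$$F_{ij}=\inf_{\text{runs}}\big(x_i(1)-x_j(0)\big),\qquad H_{ij}=\inf_{\text{runs}}\big(x_i(0)-x_j(1)\big).\tag{3}$$

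**Proposition 5.** *A real number $\lambda$ satisfies (2) if and only if a run exists and*

$$\operatorname{mcm}(F)\le\lambda\le-\operatorname{mcm}(H).$$

*Proof.* If $(x,\lambda x)\in R$, then $x_i(k)=x_i+k\times\lambda$ defines a run. Thus $F_{ij}\le\lambda+x_i-x_j$ and $H_{ij}\le-\lambda+x_i-x_j$. Adding around circuits gives $\operatorname{mcm}(F)\le\lambda$ and $\operatorname{mcm}(H)\le-\lambda$.

For the converse, we show that $\mathcal G(\lambda P\oplus\lambda^{-1}I\oplus C)\in\Gamma$. An arc from $j$ to $i$ in this graph has weight $a-s\times\lambda$, where $(a,s)$ is one of $(P_{ij},-1)$, $(C_{ij},0)$, $(I_{ij},1)$. Fix such a pair for each arc, and call $s$ its *shift*. In every run, $(x(k-1),x(k))$ and $(x(k),x(k+1))$ lie in $Z(M)$ for $-n<k\le n$. Hence

$$a\le x_i(k+s)-x_j(k)\qquad(-n<k\le n).$$

For a path $\rho$, let $a(\rho)$ and $s(\rho)$ be the sums of $a$ and $s$ over its arcs. If $\rho$ leads from $j$ to $i$ and has at most $n$ arcs, adding these inequalities along it gives

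$$a(\rho)\le x_i(k+s(\rho))-x_j(k)\qquad(k=0,1).\tag{4}$$

All indices are in the allowed range, because each arc is preceded by at most $n-1$ others.

Now let $\rho$ be an elementary circuit, and put $\sigma=s(\rho)$. We need $a(\rho)\le\sigma\times\lambda$.

- If $\sigma=0$, this is (4), applied to any run.
- If $\sigma>0$, traverse $\rho$ and cut it where the accumulated shift first reaches $1,2,\dots,\sigma-1$. This gives $\sigma$ paths, each of shift $1$. By (4) with $k=0$, a piece $\pi$ from $j$ to $i$ satisfies $a(\pi)\le F_{ij}$. The endpoints of the pieces therefore form a circuit of length $\sigma$ in $\mathcal G(F)$, and $a(\rho)\le\sigma\times\operatorname{mcm}(F)\le\sigma\times\lambda$.
- If $\sigma<0$, cut $\rho$ in the same way into $|\sigma|$ paths of shift $-1$, and use (4) with $k=1$. This gives $a(\rho)\le|\sigma|\times\operatorname{mcm}(H)\le\sigma\times\lambda$. ∎

Consequently, $\Lambda=\emptyset$ if there is no run, and otherwise

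$$\Lambda=\{\lambda\in\mathbb R\mid\max(0,\operatorname{mcm}(F))\le\lambda\le-\operatorname{mcm}(H)\}.\tag{5}$$

*Proof of Theorem 4(2).* Along a $v$-periodic trajectory, the differences $y_i(t)-y_j(t)$ take finitely many values. So $\Lambda\ne\emptyset$ implies bounded consistency.

Conversely, let $y$ be consistent with differences bounded by $\Delta$, and put $x(k)=y((k+n)\times V)$ for $k\ge-n$. Any $2n+2$ consecutive terms of this sequence form a run. By (3), $Fx(k)\preceq x(k+1)$ and $Hx(k+1)\preceq x(k)$ for all $k\ge0$. Hence $F^qx(0)\preceq x(q)$ and $H^qx(q)\preceq x(0)$ for all $q\geq1$.

Let $q$ be a positive multiple of $n!$. Repeating elementary circuits of maximum mean gives nodes $i,j$ with $(F^q)_{ii}\ge q\times\operatorname{mcm}(F)$ and $(H^q)_{jj}\ge q\times\operatorname{mcm}(H)$. If a graph has no circuit, any node will do. Using also $x(0)\preceq x(q)$, we get

$$q\times\max(0,\operatorname{mcm}(F))\le x_i(q)-x_i(0)\le x_j(q)-x_j(0)+2\Delta\le-q\times\operatorname{mcm}(H)+2\Delta.$$

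Dividing by $q$ and letting $q\to\infty$ shows that the set (5) is non-empty. ∎

**Example 6.** In the two-event SLDI of [1], every mode requires $y_2(t)\ge y_1(t)$. Modes $\mathsf a,\mathsf b,\mathsf c$ increase $y$ by exactly $(2,1)$, $(1,2)$, $(1,1)$, respectively. For $v=\mathsf{ab}$ and $v=\mathsf{ac}$,

$$R=\{(x,x+d)\mid x_2\ge x_1+1\},$$

with $d=(3,3)$ and $d=(3,2)$, respectively. Since $x_2-x_1$ can be arbitrarily large, runs exist and $F_{12}=H_{12}=-\infty$. The only elementary circuits are thus the loops $F_{ii}=d_i$ and $H_{ii}=-d_i$. Formula (5) gives $\Lambda=\{3\}$ for $\mathsf{ab}$ and $\Lambda=\emptyset$ for $\mathsf{ac}$, in agreement with [1].

### 3.3 Algorithm

Let $R^n=Z(N)$ be the $n$-fold composition of $R$. A quadruple $(x(-n),x(0),x(1),x(n+1))$ extends to a run exactly when its three consecutive pairs lie in $R^n$, $R$ and $R^n$. These quadruples form the zone of

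$$Q=\begin{bmatrix}N_{11}&N_{12}&\mathcal E&\mathcal E\\ N_{21}&N_{22}\oplus M_{11}&M_{12}&\mathcal E\\ \mathcal E&M_{21}&M_{22}\oplus N_{11}&N_{12}\\ \mathcal E&\mathcal E&N_{21}&N_{22}\end{bmatrix}.$$

> **Algorithm 1:** Compute $\Lambda$
>
> **Input:** the SLDI and the word $v$. **Output:** $\Lambda$.
>
> 1. Compute $M$ with $Z(M)=R_1\cdots R_V$, one factor at a time.
> 2. Compute $N$ with $Z(N)=R^n$ by repeated squaring.
> 3. Form $Q$. If $\mathcal G(Q)\notin\Gamma$, return $\emptyset$.
> 4. Let $F$ and $H$ be blocks $(3,2)$ and $(2,3)$ of $Q^*$.
> 5. Return the interval (5).

*Proof of Theorem 4(3).* By Corollary 2, line 3 tests whether a run exists, and line 4 yields the matrices (3). The output is therefore $\Lambda$.

Lines 1 and 2 perform $V-1$ and $\mathcal O(\log n)$ compositions, each in time $\mathcal O(n^3)$. Lines 3–5 call the Floyd–Warshall algorithm once and Karp's algorithm twice. At any moment, only a constant number of matrices of order at most $4n$ is stored. ∎

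For the bound $\mathcal O(Vn^3+n^4)$ of [1], neither repeated squaring nor Karp's algorithm is needed. It suffices to use $n-1$ compositions in line 2 and the formula $\operatorname{mcm}(A)=\max_{1\le i,k\le n}(A^k)_{ii}/k$ in line 5.

## 4. Relation to the original formulas

This section is not needed for Theorem 4. It derives the two specific descriptions of $\Lambda$ given in [1]. Since periods are non-negative by definition, both are understood to be intersected with $[0,\infty)$.

The first description [1, Proposition 7] uses a graph with $Vn$ nodes. Substitute $y(V)=\lambda y(0)$ in the conditions $(y(r-1),y(r))\in R_r$, for $r=1,\dots,V$. They then define a zone in the stacked vector $(y(0),\dots,y(V-1))$, whose matrix is the matrix $\lambda P_v\oplus\lambda^{-1}I_v\oplus C_v$ of [1]. By Corollary 2, $\lambda\ge0$ is a cycle time exactly when the graph of this matrix lies in $\Gamma$.

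The second description [1, Algorithm 2] uses two sweeps through $v$. Put $C_{V+1}=C_1$, $\hat P_r=C_r^*P_rC_{r+1}^*$ and $\hat I_r=C_{r+1}^*I_rC_r^*$. Starting from $K_V=K'_1=E_\otimes$, $L_V=\hat P_V$ and $L'_1=\hat I_1$, define

$$\begin{aligned}K_r&=(\hat P_rK_{r+1}\hat I_r)^*,& L_r&=\hat P_rK_{r+1}L_{r+1}&&(r=V-1,\dots,1),\\ K'_r&=(\hat I_rK'_{r-1}\hat P_r)^*,& L'_r&=\hat I_rK'_{r-1}L'_{r-1}&&(r=2,\dots,V).\end{aligned}$$

Say that the recursion *succeeds* if every matrix to be starred, including each $C_r$, has its graph in $\Gamma$. If it does not, the algorithm returns $\emptyset$. If it does, the algorithm calls a subroutine to find all $\lambda$ with $\mathcal G(T(\lambda))\in\Gamma$, where

$$T(\lambda)=\lambda L_1\oplus\lambda^{-1}L'_V\oplus K_1\oplus K'_V\oplus C_1.$$

By (2) and Corollary 2, the next statement shows that this is correct.

**Proposition 7.** *For $x\in\mathbb R^n$ and $\lambda\in\mathbb R$, we have $(x,\lambda x)\in R$ if and only if the recursion succeeds and $T(\lambda)x\preceq x$.*

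*Proof.* Both conditions imply that $C_1x\preceq x$ and that $\mathcal G(C_r)\in\Gamma$ for all $r$, so assume this. Fix $z_1=x$ and $z_{V+1}=\lambda x$. Then $(x,\lambda x)\in R$ if and only if some real $z_2,\dots,z_V$ satisfy

$$\hat P_rz_{r+1}\preceq z_r,\qquad\hat I_rz_r\preceq z_{r+1}\qquad(r=1,\dots,V).\tag{6}$$

Indeed, vectors with $(z_r,z_{r+1})\in R_r$ for all $r$ satisfy $C_r^*z_r=z_r$, and hence (6). Conversely, (6) gives $(C_r^*z_r,C_{r+1}^*z_{r+1})\in R_r$, and the stars leave the two end vectors unchanged.

Consider two relaxations of (6): the first omits $\hat I_Vz_V\preceq z_{V+1}$, and the second omits $\hat P_1z_2\preceq z_1$. System (6) is solvable if and only if both relaxations are. In fact, the entrywise minimum of a solution of each solves (6), because products are monotone and the two omitted inequalities have fixed right-hand sides.

In the first relaxation, eliminate $z_V,\dots,z_2$ in this order. By induction, when its turn comes, $z_{r+1}$ occurs only in

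$$K_{r+1}z_{r+1}\oplus\hat I_rz_r\oplus L_{r+1}z_{V+1}\preceq z_{r+1},\qquad\hat P_rz_{r+1}\preceq z_r.$$

Since $K_{r+1}^*=K_{r+1}$, Lemma 1 replaces these by $\hat P_rK_{r+1}\hat I_rz_r\oplus L_rz_{V+1}\preceq z_r$. This holds if and only if $\mathcal G(\hat P_rK_{r+1}\hat I_r)\in\Gamma$ and $K_rz_r\oplus L_rz_{V+1}\preceq z_r$, which continues the induction. What remains at the end is $K_1x\oplus\lambda L_1x\preceq x$.

Symmetrically, eliminating $z_2,\dots,z_V$ from the second relaxation gives the tests of the other sweep and $\lambda K'_Vx\oplus L'_Vx\preceq\lambda x$. Together with $C_1x\preceq x$, the two remaining inequalities say that $T(\lambda)x\preceq x$. ∎

The pseudocode in [1] initializes $L_V$ and $L'_1$ with $P_V$ and $I_1$, without hats. This changes $L_1$ and $L'_V$ only by outer factors $C_1^*$. They have no effect on the inequality $T(\lambda)x\preceq x$, which forces $C_1^*x=x$.

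## 5. Final remarks

Under a fixed periodic schedule, both the cycle times and the bounded consistency of an SLDI are determined by the bounds (3) on the central period of a finite run.

Proposition 5 uses no property of $R$ other than being a zone, and it does not require $\lambda\geq0$. For arbitrary $P,I,C\in\mathbb R_{\max}^{n\times n}$, it can be applied to the zone of $\left[\begin{smallmatrix}C&P\\ I&\mathcal E\end{smallmatrix}\right]$. It then yields all real $\lambda$ with $\mathcal G(\lambda P\oplus\lambda^{-1}I\oplus C)\in\Gamma$ in time $\mathcal O(n^3\log(n+1))$, so it can also replace the subroutine from [5] in the algorithm of [1]. The question raised in [1] of deciding whether some schedule makes a given SLDI boundedly consistent is not addressed here.
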